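# Ladders Are the Only Obstruction to Quasi-Polynomial Size IP Formulations of Knapsack with Quasi-Polynomial Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Hojny constructed knapsack and stable set problems whose integer formulations cannot have both few inequalities and small coefficients, and asked which other substructures have this effect. These knapsack sets contain long *ladders*, that is, they encode the comparison of two large numbers. We prove a converse. Every knapsack set in $\{0,1\}^n$ whose ladders have length at most $\lambda$ has a formulation in the original variables whose size and coefficients are $n^{O(1+\log\lambda)}$. It can be computed within this time bound, up to a polynomial in the input length. Hence ladders characterize the knapsack sets that have formulations of quasi-polynomial size with quasi-polynomial coefficients. The exponent is optimal up to a constant factor when $\log\lambda\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. For stable set problems that can be written with a constant number of inequalities, we show that Hojny's graphs determine the trade-off between size and bit length up to polylogarithmic factors. This fails for problems that are written with polylogarithmically many inequalities.

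## 1 Introduction

Let $n\ge2$ and $X\subseteq\{0,1\}^n$. By a *formulation* of $X$ we mean an integral system $Cx\le d$ whose binary solutions are exactly the points of $X$. Adding the $2n$ box constraints turns it into an integer formulation in the usual sense. Its *size* $m$ is the number of rows, and its *coefficient size* is $W=\max\{1,\max_{i,j}|C_{ij}|\}$. Solvers benefit when both numbers are small, so we consider

$$\kappa(X)=\min\{mW : X\text{ has a formulation of size } m \text{ and coefficient size } W\}.$$

A *knapsack set* is a set $X=\{x\in\{0,1\}^n:\langle a,x\rangle\le\beta\}$ with $a\in\mathbb Z^n$ and $\beta\in\mathbb Z$. We allow weights of either sign, as these can be removed by complementing variables. Logarithms have base 2.

Knapsack sets have formulations of size one, but these may need coefficients $2^{\Theta(n\log n)}$, see [8, 14]. At the other extreme, formulations with coefficients $0$ and $\pm1$ are described by strong covers [6]. Hojny [9] showed that nothing in between has to be good, by constructing knapsack sets with $\kappa(X)=2^{\Omega(n)}$. Lower bounds are also known for the coefficients of strong formulations [10] and for the size of formulations with unrestricted coefficients [11].

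Such results identify hard instances. They leave open whether a *given* knapsack inequality can be replaced by a few inequalities with small coefficients, and how to find them. Indeed, [9] ends with the problem of finding further substructures that force large coefficients in small formulations. In this article we show that, for knapsack sets and at the quasi-polynomial scale, a single substructure accounts for all hard instances.

For $S\subseteq[n]:=\{1,\dots,n\}$, let $x*_Sy$ be the vector that equals $x$ on $S$ and $y$ outside $S$. An *$S$-ladder* of length $\ell$ is a sequence

$$x^1,\dots,x^\ell\in\{0,1\}^n\setminus X\qquad\text{with}\qquad x^i*_Sx^j\in X\quad\text{for all } i<j.$$

For a knapsack set, $x^i*_Sx^j$ is then feasible if and only if $i<j$. Thus the constraint compares a number encoded on $S$ with a number encoded outside $S$. Let $\lambda_S(X)$ be the greatest length of an $S$-ladder, and let $\lambda(X)=\max_S\lambda_S(X)$. The knapsack sets of [9] have exponentially long ladders, and a standard counting argument shows that long ladders make $\kappa(X)$ large. Our main result is the converse, for which we know of no precedent.

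**Theorem 1.** *There is an absolute constant $\alpha$ such that every knapsack set $X\subsetneq\{0,1\}^n$ satisfies*

$$\frac{\lambda(X)}{n+1}\ \le\ \kappa(X)\ \le\ n^{\alpha(1+\log\lambda(X))}.$$

*Given $(a,\beta)$, a deterministic algorithm finds a formulation that meets the upper bound. Its running time is $n^{O(1+\log\lambda(X))}$ times a polynomial in the input length.*

The algorithm is not told $\lambda(X)$. By the lower bound, its output satisfies $\log(mW)=O(\log n\cdot\log(n\kappa(X)))$ on every instance. In particular, if a formulation of polynomial size with polynomial coefficients exists, the algorithm finds one whose size and coefficients are $n^{O(\log n)}$.

The loss in Theorem 1 is caused by a second substructure, which does not need long ladders.

**Theorem 2.** *Let $h,s\ge2$ be integers and $n=hs$. There is a knapsack set $X\subseteq\{0,1\}^n$ with $\lambda(X)\le3^h$ and $\kappa(X)\ge s^{h-1}$. Its complement $\{0,1\}^n\setminus X$ has a formulation of size $h$ and coefficient size $2^{h-1}$.*

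For $h\le n^{1-\varepsilon}$ this gives $\kappa(X)\ge n^{\varepsilon(h-1)}$, so the exponent in Theorem 1 has the right order. For $h=\lceil\log s\rceil$, the ladders have polynomial length although $\kappa(X)=n^{\Omega(\log n)}$. Hence ladders cannot characterize polynomial formulations, and neither can any property that is invariant under taking complements. At the quasi-polynomial scale, several natural conditions coincide.

**Corollary 3.** *For a family of knapsack sets $\emptyset\ne X\subsetneq\{0,1\}^n$, the following are equivalent, where all bounds are uniform over the family.*

1. *The sets $X$ have formulations of quasi-polynomial size and coefficient size.*
2. *Their complements have such formulations.*
3. *Their ladders have quasi-polynomial length.*
4. *They have ordered binary decision diagrams of quasi-polynomial size for every variable order.*
5. *Every set of items whose $0/1$-fixings leave pairwise different sets of feasible completions has polylogarithmic cardinality.*

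The second part of the article concerns stable sets. For a graph $G$, let $\mathcal S(G)$ be the set of incidence vectors of its stable sets. Let $G_t$ be the graph with a clique $w_1,\dots,w_t$ and a stable set $u_1,\dots,u_t$ in which $w_i$ is adjacent to $u_j$ if and only if $j\le i$. This is a threshold graph, so $\mathcal S(G_t)$ has a formulation of size one [3]. Let $\tau(G)$ be the largest $t$ such that $G_t$ is an induced subgraph of $G$. By [9, Theorem 2], every formulation of $\mathcal S(G)$ satisfies

$$m\,(2+\log W)\ge\tau(G).\tag{1}$$

We show that (1) is nearly tight for every graph that has a formulation of constant size.

**Theorem 4.** *Let $G$ be a graph with $n$ nodes and at least one edge. Suppose $\mathcal S(G)$ has a formulation of size $k$, with arbitrarily large coefficients. Then, for every positive integer $q$, it has a formulation of coefficient size at most $n^q$ and size at most*

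$$k^3+k\left\lceil\frac{\tau(G)}q\right\rceil(2+\log n)^{k-1}.$$

For constant $k$ and $W\ge n$, the least size of a formulation with coefficient size at most $W$ is therefore $1+\tau(G)/\log W$, up to a factor $O((\log n)^k)$. For moderately large $k$, new obstructions appear.

**Theorem 5.** *For every $\varepsilon>0$ and every sufficiently large even $n$, there is a graph $G$ on $n$ nodes with the following properties. The set $\mathcal S(G)$ has a formulation of size $(\log n)^{O(1/\varepsilon+1)}$, and $\tau(G)\le(\log n)^{O(1/\varepsilon+1)}$. Yet every formulation of $\mathcal S(G)$ satisfies $m(1+\log W)\ge n^{1-\varepsilon}$.*

Section 2 proves the results on knapsack sets, and Section 3 those on stable sets.

## 2 Knapsack Sets Without Long Ladders Have Small Formulations

In this section, $X\subsetneq\{0,1\}^n$ is the knapsack set given by $(a,\beta)$. We write $\langle c,x\rangle_S=\sum_{i\in S}c_ix_i$.

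**The strategy.** We group the infeasible points by the order of magnitude $\theta$ of their violation. For each $\theta$, we establish two facts.

(P1) If there is no long ladder, the points with violation at most $\theta$ are covered by few faces of the cube. On each of these faces, all free weights are, up to an error of $2\theta$, signed sums of the same $O(\log\lambda(X))$ weights.

(P2) On such a face, one valid inequality with small coefficients cuts off all points whose violation exceeds $\theta/2$.

Some of the tools are borrowed. Treating each scale of a threshold function separately is familiar from circuit complexity [7]. Spanning most weights by a maximal dissociated set is a standard step in inverse Littlewood–Offord theory [16]. The trees below are a variant of Littlestone's mistake trees [13], and the covering procedure follows the recursion of Ehrenfeucht and Haussler [4].

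**Ladders and the lower bound.** For $u\in\{0,1\}^S$, the *restriction* $X|_u$ is the set of all $v\in\{0,1\}^{[n]\setminus S}$ with $(u,v)\in X$.

**Lemma 6.** *The number $\lambda_S(X)$ equals the number of distinct restrictions $X|_u$, $u\in\{0,1\}^S$, other than the full cube. In particular, there are $\lambda_S(X)$ or $\lambda_S(X)+1$ restrictions in total.*

*Proof.* In an $S$-ladder, the part of $x^j$ outside $S$ lies in $X|_{x^i_S}$ for $i<j$, but not in $X|_{x^j_S}$. So the ladder gives distinct restrictions, none of which is the full cube.

Conversely, the restrictions of a knapsack set are nested. Let $R_0$ be the full cube, and let $R_1\supsetneq\dots\supsetneq R_\ell$ be the other restrictions, say $R_j=X|_{u^j}$. Choose $v^j\in R_{j-1}\setminus R_j$. Then the points $(u^j,v^j)$ form a ladder. □

The next lemma is the fooling set argument for the greater-than function, see [12].

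**Lemma 7.** *Every formulation of $X$ satisfies $m(nW+1)\ge\lambda(X)$.*

*Proof.* Suppose a row $\langle c,x\rangle\le\delta$ cuts off the points $x^i$ and $x^j$ of an $S$-ladder, where $i<j$. Then $\langle c,x^i*_Sx^j\rangle\le\delta<\langle c,x^j\rangle$, and so $\langle c,x^i\rangle_S<\langle c,x^j\rangle_S$. Since $\langle c,x\rangle_S$ takes at most $nW+1$ values, each row cuts off at most $nW+1$ points of the ladder. □

This recovers the lower bound of [9]. In the notation of that paper, consider the following points for the set $X_{\mathcal P}$ with $k$ parts. For each $j<k$, they contain either $\bar p_j$ or all of $P_j^*$, and from the last part they contain $\bar p_k$ and one fixed item of $P_k^*$. These $2^{k-1}$ points have weight $\beta+1$. By [9, Lemma 5], their weights on $S=\{\bar p_1,\dots,\bar p_k\}$ are distinct. Sorted by this weight, they form an $S$-ladder.

**Deep trees produce long ladders.** Fix $\theta>0$ and consider the slab

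$$F_\theta=\{x\in\{0,1\}^n:\beta<\langle a,x\rangle\le\beta+\theta\}.$$

A set $D\subseteq[n]$ is *independent* if $|\sum_{i\in D}\epsilon_ia_i|\ge2\theta$ for every non-zero $\epsilon\in\{0,\pm1\}^D$. Subsets of independent sets are independent.

A *face* $Q\subseteq\{0,1\}^n$ arises by fixing some variables. The other items are *free* in $Q$, and $Q[i=v]$ is obtained by also fixing the free item $i$ to $v$. A *pair* $(Q,D)$ consists of a face $Q$ and an independent set $D$ of items that are fixed in $Q$. It is *closed* if there is no free item $i$ for which $D\cup\{i\}$ is independent.

**Definition 8.** Let $(Q,D)$ be a pair. A *$(Q,D)$-tree of depth $0$* is a point of $F_\theta\cap Q$. A *$(Q,D)$-tree of depth $L+1$* consists of a free item $i$ such that $D\cup\{i\}$ is independent and, for both $v\in\{0,1\}$, a $(Q[i=v],D\cup\{i\})$-tree of depth $L$.

By induction on the depth, a $(Q',D)$-tree is also a $(Q,D)$-tree whenever $Q'\subseteq Q$.

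**Proposition 9.** *If there is a $(\{0,1\}^n,\emptyset)$-tree of depth $L$, then $\lambda(X)\ge(4/3)^L$.*

*Proof.* Choose leaves $x,y\in F_\theta$ of the tree and a set $S\subseteq[n]$, all uniformly and independently at random. Let $\Delta$ consist of those items $i$ on the path to $y$ for which $y_i\ne x_i$. The set $\Delta$ is independent. At each node of the path, the value $y_i$ is a new fair coin. Hence, for every fixed $x$, the cardinality $|\Delta|$ is binomially distributed with parameters $L$ and $1/2$.

Condition on $x$, $y$ and $S\setminus\Delta$. The $2^{|\Delta|}$ choices of $S\cap\Delta$ give values of $\langle a,x-y\rangle_S$ that pairwise differ by at least $2\theta$. At most one of them lies in $(-\theta,\theta)$. Therefore

$$\Pr\big[\,|\langle a,x-y\rangle_S|<\theta\,\big]\le\mathbb E\,2^{-|\Delta|}=(3/4)^L .$$

Fix a set $S$ for which this bound holds with the probability taken over $x$ and $y$ only.

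Let $x^1$ be a leaf that minimizes $\langle a,x\rangle_S$. Given $x^j$, let $x^{j+1}$ minimize $\langle a,x\rangle_S$ among the leaves with $\langle a,x\rangle_S\ge\langle a,x^j\rangle_S+\theta$. Suppose this process ends with $x^\ell$. The $\ell$ half-open intervals of length $\theta$ that start at the numbers $\langle a,x^j\rangle_S$ contain the values of all leaves. By the Cauchy–Schwarz inequality, the values of $x$ and $y$ lie in the same interval with probability at least $1/\ell$. Thus $\ell\ge(4/3)^L$.

Finally, for $i<j$,

$$\langle a,x^i*_Sx^j\rangle=\langle a,x^j\rangle-\langle a,x^j-x^i\rangle_S\le(\beta+\theta)-\theta=\beta .$$

So $x^1,\dots,x^\ell$ is an $S$-ladder. □

**Covering a slab by faces.** For a pair $(Q,D)$ and an integer $r\ge-1$, the procedure $\mathrm{Cover}(Q,D,r)$ returns either a tree or a list of pairs.

1. If $F_\theta\cap Q=\emptyset$, return the empty list.
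2. If $r=-1$, return a point of $F_\theta\cap Q$, as a tree of depth $0$.
3. If $(Q,D)$ is closed, return the list whose only entry is $(Q,D)$.
4. Choose a free item $i$ such that $D\cup\{i\}$ is independent. Call $\mathrm{Cover}(Q[i=v],D\cup\{i\},r-1)$ for $v=0$ and $v=1$. If both calls return trees, join them at $i$ and return the result.
5. Otherwise, choose $v$ for which a list was returned, and call $\mathrm{Cover}(Q[i=1-v],D,r)$. If this gives a tree, return it. If it gives a list, return the union of the two lists.

**Proposition 10.** *Let $Q$ have $\nu$ free items. Then $\mathrm{Cover}(Q,D,r)$ makes at most $(3\nu+1)^{r+1}$ calls, including the initial one. It returns either a $(Q,D)$-tree of depth $r+1$ or a list of closed pairs $(Q',D')$ with $|D'|\le|D|+r$ whose faces cover $F_\theta\cap Q$. The list is empty if $r=-1$, and it has at most $(\nu+1)^r$ entries otherwise.*

*Proof.* We use induction on $\nu$. The claims are clear if the procedure stops in one of Steps 1–3, which always happens for $\nu=0$. Otherwise $\nu\ge1$ and $r\ge0$, and all recursive calls have $\nu-1$ free items.

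The trees returned in Steps 4 and 5 are $(Q,D)$-trees of depth $r+1$. The two lists in Step 5 cover $F_\theta\cap Q[i=v]$ and $F_\theta\cap Q[i=1-v]$, and their pairs satisfy $|D'|\le|D|+r$. Together they have at most one entry if $r=0$, and at most $\nu^{r-1}+\nu^r\le(\nu+1)^r$ entries if $r\ge1$. The number of calls is at most

$$1+2(3\nu-2)^r+(3\nu-2)^{r+1}\le(3\nu+1)^{r+1}.\qquad\square$$

Propositions 9 and 10 give (P1).

**One inequality for each face.** To prove (P2), we use the classical determinant bound for threshold functions [14] in the following form.

**Lemma 11.** *Let $p,B$ be positive integers, $Z=\{-B,\dots,B\}^p$, $g\in\mathbb Q^p$ and $\gamma\in\mathbb Q$. There is $(g',\gamma')\in\mathbb Z^{p+1}$, with entries of absolute value at most $(p+1)!\,B^{p+1}$, such that for all $z\in Z$*

$$\langle g,z\rangle\le\gamma\iff\langle g',z\rangle\le\gamma'.$$

*It can be found in time polynomial in $|Z|$ and the encoding length of $(g,\gamma)$.*

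*Proof.* For each $z\in Z$, impose $\langle g',z\rangle-\gamma'\le0$ if $\langle g,z\rangle\le\gamma$, and $\langle g',z\rangle-\gamma'\ge1$ otherwise. A large multiple of $(g,\gamma)$ satisfies these constraints. The polyhedron they define is pointed, because the vectors $(z,-1)$ span $\mathbb R^{p+1}$. Compute a vertex, and multiply it by the absolute determinant of a basis that defines it. This factor is at least one, so the constraints still hold. Cramer's rule gives integrality and the bound. □

**Proposition 12.** *Let $(Q,D)$ be a closed pair with $|D|\le r$. There is an integral inequality of coefficient size at most $n^{6r+17}$ that is valid for $X$ and cuts off every $x\in Q$ with $\langle a,x\rangle>\beta+\theta/2$. For integral $\theta$, it can be computed in time $n^{O(r+1)}$ times a polynomial in the encoding length of $(a,\beta,\theta)$.*

*Proof.* Let $I$ be the set of free items, and let $i\in I$. The set $D$ is independent, but $D\cup\{i\}$ is not. So there are numbers $E_{ji}\in\{0,\pm1\}$, $j\in D$, such that

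$$e_i:=a_i-\sum_{j\in D}E_{ji}a_j\quad\text{satisfies}\quad|e_i|<2\theta.$$

They can be found by enumeration. Put $g_j=a_j$ for $j\in D$, $g_0=\theta/(2n)$ and $E_{0i}=\lfloor e_i/g_0\rfloor$. Then $|E_{0i}|\le4n$. The integral matrix $E$, with rows $D\cup\{0\}$ and columns $I$, satisfies $a_i-g_0<(E^\top g)_i\le a_i$. Hence

$$\langle a,x\rangle_I-\theta/2\le\langle g,Ex_I\rangle\le\langle a,x\rangle_I\qquad\text{for all }x\in\{0,1\}^n.\tag{2}$$

Let $\gamma$ be $\beta$ minus the weight of the items fixed to $1$ in $Q$. By (2), the inequality $\langle g,Ex_I\rangle\le\gamma$ holds on $X\cap Q$. It fails for every $x\in Q$ with $\langle a,x\rangle>\beta+\theta/2$.

The entries of $Ex_I$ have absolute value at most $4n^2$. Apply Lemma 11 with $p=|D|+1$ and $B=4n^2$. The entries of the resulting $(g',\gamma')$ are bounded by

$$H:=(4n^2(n+2))^{r+2}\le n^{6r+12}.$$

Let $c=E^\top g'\in\mathbb Z^I$ and $M=\|c\|_1+|\gamma'|$. Then $\|c\|_\infty\le5nH$ and $M\le6n^2H\le n^{6r+17}$. Let $Q_0$ and $Q_1$ be the sets of items fixed to $0$ and to $1$, and consider

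$$\langle c,x_I\rangle\le\gamma'+M\Big(\sum_{i\in Q_0}x_i+\sum_{i\in Q_1}(1-x_i)\Big).$$

On $Q$, this is equivalent to $\langle g,Ex_I\rangle\le\gamma$. At all other binary points, it holds by the choice of $M$. □

**The algorithm.** It remains to carry out Steps 1 and 2 of Cover efficiently. We use the known output-sensitive construction of decision diagrams for linear constraints [1, 2], and include the argument.

**Lemma 13.** *Given a face $Q$, one can find a point of minimum weight in $Q\setminus X$, or decide that there is none, in time polynomial in $\lambda(X)$ and the input length.*

*Proof.* Let $i_1,\dots,i_\nu$ be the free items. For $0\le t\le\nu$, let $\Sigma_t$ be the set of subset sums of the weights of $i_{t+1},\dots,i_\nu$. This set divides $\mathbb R$ into *gaps* $[\sigma^-,\sigma^+)$, whose ends are consecutive elements of $\Sigma_t\cup\{\pm\infty\}$. If $\mathrm{gap}_t(\gamma)$ denotes the gap containing $\gamma$, then

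$$\mathrm{gap}_t(\gamma)=\mathrm{gap}_{t+1}(\gamma)\cap\big(a_{i_{t+1}}+\mathrm{gap}_{t+1}(\gamma-a_{i_{t+1}})\big).$$

Evaluate $\mathrm{gap}_0$ recursively at the residual capacity of $Q$. Store every computed gap, together with a subset that attains its upper end if this end is finite. Answer a call from storage whenever its argument lies in a stored gap of the same level.

Every argument at level $t$ is the residual capacity of a fixing of $S=[n]\setminus\{i_{t+1},\dots,i_\nu\}$. Arguments in different gaps correspond to different restrictions. By Lemma 6, at most $\lambda(X)+1$ gaps are computed per level. The upper end of the gap at level $0$ gives the answer. □

*Proof of Theorem 1.* The lower bound follows from Lemma 7.

For the upper bound, we first shorten the input. Given $w\in\mathbb Q^p$ and a positive integer $N$, the algorithm of Frank and Tardos [5] finds in polynomial time a vector $\bar w\in\mathbb Z^p$ with $\|\bar w\|_\infty\le2^{4p^3}N^{p(p+2)}$. This vector satisfies $\operatorname{sign}\langle\bar w,b\rangle=\operatorname{sign}\langle w,b\rangle$ for all $b\in\mathbb Z^p$ with $\|b\|_1<N$. We apply it to $w=(a,\beta)$ with $N=n+2$, which does not change $X$. We may thus assume $\|a\|_1+|\beta|\le2^J$ with $J=O(n^3)$.

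For each $\theta\in\{1,2,4,\dots,2^J\}$, run $\mathrm{Cover}(\{0,1\}^n,\emptyset,r)$ for $r=0,1,\dots$ until it returns a list. By Proposition 9, this happens for some

$$r\le r^*:=\lfloor\log_{4/3}\lambda(X)\rfloor .$$

For every pair in the list, output the inequality of Proposition 12. In total, this gives at most $(J+1)(n+1)^{r^*}$ valid inequalities of coefficient size at most $n^{6r^*+17}$.

Every binary point $x\notin X$ satisfies $\theta/2<\langle a,x\rangle-\beta\le\theta$ for one of the chosen $\theta$. It lies in a face of the corresponding list, so it is cut off. Hence the output is a formulation, and $mW\le n^{O(r^*+1)}$.

Each run of Cover makes $n^{O(r^*+1)}$ calls. A call needs one application of Lemma 13 and at most $n$ independence tests on sets of at most $r^*+1$ items. Together with Proposition 12, this gives the running time. □

*Proof of Corollary 3.* Statements 1 and 3 are equivalent by Theorem 1. Let $N_S$ be the number of restrictions of $X$ for the set $S$. By Lemma 6, Statement 3 says that $\max_SN_S$ is quasi-polynomial. The complement of $X$ is a knapsack set with the same numbers $N_S$, so Statement 2 is equivalent as well.

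For a fixed variable order, the size of the reduced decision diagram lies between the maximum and the sum of $N_S$ over the prefixes $S$ of the order. This gives the equivalence with Statement 4.

For Statement 5, let $d$ be the largest cardinality of a set $U$ with $N_U=2^{|U|}$. It suffices to show that $2^d\le\max_SN_S\le(n+1)^d$, and the first inequality is clear. Fix $S$. For each restriction, choose the lexicographically smallest $u\in\{0,1\}^S$ that produces it. Suppose the chosen vectors take all $2^{|U|}$ patterns on some $U\subseteq S$. If two patterns on $U$ gave the same restriction of $X$, we could replace the larger by the smaller in a chosen vector, contradicting its minimality. So $|U|\le d$. The Sauer–Shelah lemma [15] now gives $N_S\le\sum_{i\le d}\binom ni\le(n+1)^d$. □

**A second obstruction.** We now show that the exponent in Theorem 1 cannot be improved.

*Proof of Theorem 2.* Partition $[n]$ into parts $P_1,\dots,P_h$ of size $s$, and let $k_j(x)=\sum_{i\in P_j}x_i$. Give the items in $P_j$ the weight $(s+1)^{h-j}$, and let $\beta=\sum_{j=1}^h(s+1)^{h-j}-1$. Then $x\in X$ if and only if $(k_1(x),\dots,k_h(x))$ is lexicographically smaller than $(1,\dots,1)$.

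Membership in $X$ depends only on the numbers $\min\{k_j(x),2\}$. So there are at most $3^h$ restrictions for each $S$, and $\lambda(X)\le3^h$ by Lemma 6.

The complement of $X$ is described by

$$\sum_{i=1}^j2^{j-i}\,(k_i(x)-1)\ge0,\qquad j\in[h].$$

Indeed, all left-hand sides vanish if every $k_i(x)$ equals $1$. Otherwise, let $j_0$ be the first index with $k_{j_0}(x)\ne1$. If $k_{j_0}(x)=0$, inequality $j_0$ is violated. If $k_{j_0}(x)\ge2$, the left-hand side is $0$ for $j<j_0$ and at least $2^{j-j_0}-(2^{j-j_0}-1)=1$ for $j\ge j_0$.

Call $x$ a *transversal* if $k_j(x)=1$ for all $j$. There are $s^h$ transversals, and all are infeasible. Let $\langle c,x\rangle\le\delta$ be a row of a formulation that cuts off a non-empty set $T$ of transversals. Let $A_j$ be the set of items of $P_j$ used by points of $T$, and put $n_j=|A_j|$ and $\mu_j=\min_{i\in A_j}c_i$.

Take $x\in T$ whose item in $A_j$ has coefficient $\mu_j$. Remove this item, and add all missing items of $A_{j+1},\dots,A_h$. The new point is feasible, so it has a smaller $c$-value than $x$. By integrality,

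$$\mu_j\ge R_j:=1+\sum_{j'>j}(n_{j'}-1)\mu_{j'} .$$

We have $R_h=1$ and $R_{j-1}=R_j+(n_j-1)\mu_j\ge n_jR_j$. Therefore $W\ge\mu_1\ge n_2\cdots n_h\ge|T|/s$. Each row thus cuts off at most $sW$ transversals, and $mW\ge s^{h-1}$. □

**Remark 14.** The existence statement of Theorem 1 also applies to a single row of an arbitrary binary program. Let $Y\ne\emptyset$ be the set of binary points that violate this row and satisfy all the others. Let $\ell$ be the greatest length of a ladder for this row that consists of points of $Y$. Propositions 9 and 10 hold verbatim with $F_\theta\cap Y$ in place of $F_\theta$ and $\ell$ in place of $\lambda(X)$. So the row can be replaced by $n^{O(1+\log\ell)}$ inequalities of coefficient size $n^{O(1+\log\ell)}$ that are valid for its knapsack set. By the proof of Lemma 7, every replacement by such valid inequalities satisfies $m(nW+1)\ge\ell$. We make no claim about running time in this setting.

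## 3 Stable Set Has Few Obstructions Only If It Has Few Inequalities

We use the following observation throughout. Valid inequalities with non-negative coefficients form a formulation of $\mathcal S(G)$ as soon as they cut off the incidence vector of every edge.

**A partial order on edges.** Let $Cx\le d$ be a formulation of $\mathcal S(G)$ with $k$ rows, and put $p_j(v)=C_{jv}-d_j/2$. Two distinct nodes $u,v$ are adjacent if and only if $p_j(u)+p_j(v)>0$ for some $j\in[k]$. Hence each set $\{v:p_j(v)>0\}$ is a clique. Let $K$ be the union of these $k$ cliques. The remaining nodes form a stable set $I$.

We split the edges between $K$ and $I$ into few classes, each carrying a partial order. This adapts the divide-and-conquer argument by which Tomon colors semilinear graphs [17, Section 3].

For each $j$, replace the numbers $p_j(u)$, $u\in I$, and $-p_j(w)$, $w\in K$, by their ranks $\rho_j(u),\rho_j(w)\in[n]$. Equal numbers receive equal ranks. Then, for $w\in K$ and $u\in I$,

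$$w\text{ and }u\text{ are non-adjacent}\iff\rho_j(u)\le\rho_j(w)\text{ for all }j\in[k].\tag{3}$$

The *type* of an edge $(w,u)\in K\times I$ is a vector with $k$ entries. Its $j$-th entry is $*$ if $\rho_j(u)>\rho_j(w)$. Otherwise, it is the largest $\nu$ such that $[\rho_j(u),\rho_j(w)]$ contains a multiple of $2^\nu$. By (3), some entry is $*$. So there are at most $k(2+\log n)^{k-1}$ types.

**Lemma 15.** *Let $\mathcal E$ be the set of edges of one type. Write $(w,u)\to(w',u')$ if $w$ and $u'$ are non-adjacent. Then $\to$ is a strict partial order on $\mathcal E$ whose chains have at most $\tau(G)$ elements. Moreover, the endpoints in $K$ of the edges in $\mathcal E$ form a clique.*

*Proof.* The relation is irreflexive by definition. By (3), transitivity follows if the relation $\rho_j(u')\le\rho_j(w)$ is transitive on $\mathcal E$ for each $j$.

If the $j$-th entry of the type is $*$, this follows from $\rho_j(u'')\le\rho_j(w')<\rho_j(u')\le\rho_j(w)$. Suppose the entry is $\nu$. For $e=(w,u)$, the interval $[\rho_j(u),\rho_j(w)]$ contains exactly one multiple $z(e)$ of $2^\nu$, and this is an odd multiple. The interval lies strictly between $z(e)-2^\nu$ and $z(e)+2^\nu$. So, for $e'=(w',u')$, we have $\rho_j(u')\le\rho_j(w)$ if and only if $z(e')\le z(e)$. This relation is transitive.

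Now fix $j$ with entry $*$. Every $(w,u)\in\mathcal E$ satisfies $p_j(w)>-p_j(u)\ge0$, which proves the claim about the clique. A chain $(w_1,u_1)\to\dots\to(w_t,u_t)$ satisfies

$$\rho_j(u_1)>\rho_j(w_1)\ge\rho_j(u_2)>\rho_j(w_2)\ge\cdots .$$

Hence its $2t$ nodes are distinct, and $w_i$ is adjacent to $u_{i'}$ for $i'\le i$. For $i'>i$ they are non-adjacent by transitivity. So these nodes induce $G_t$. □

*Proof of Theorem 4.* We first treat the edges inside $K$. Partition $K$ into at most $k$ cliques, and take their clique inequalities. For every two of these cliques $K',K''$ and every $j\in[k]$, we add one more inequality. Sort $K''=\{v_1,\dots,v_b\}$ by non-decreasing $p_j$, and put

$$c_{v_i}=i,\qquad c_u=|\{v\in K'':p_j(u)+p_j(v)>0\}|\quad\text{for }u\in K'.$$

Then $c_u+c_{v_i}>b$ if and only if $p_j(u)+p_j(v_i)>0$. A stable set contains at most one node of each clique, so $\sum_{v\in K'\cup K''}c_vx_v\le b$ is valid. Altogether, at most $k+k\binom k2\le k^3$ inequalities with coefficients at most $n$ cut off all edges inside $K$.

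Next, let $\mathcal E$ be the set of edges of one type. For $e=(w,u)\in\mathcal E$, let $h(e)\le\tau(G)$ be the number of elements of a longest chain starting at $e$. The successors of $e$ depend only on $w$, so we may write $h(w)=h(e)$. For an endpoint $u\in I$, let $h(u)$ be the maximum of $h(e)$ over the edges $e\in\mathcal E$ at $u$. For endpoints $w\in K$ and $u\in I$ of edges in $\mathcal E$, we then have:

(a) if $(w,u)\in\mathcal E$, then $h(u)\ge h(w)$;

(b) if $w$ and $u$ are non-adjacent, then $h(u)<h(w)$.

For each $b\in\{0,q,2q,\dots\}$ with $b<\tau(G)$, we define an inequality $\langle c,x\rangle\le n^q$. On the endpoints of the edges in $\mathcal E$, put

$$c_w=n^q-n^{h(w)-b-1}+1\quad\text{if }b<h(w)\le b+q,\qquad c_u=n^{\min\{h(u)-b,\,q\}-1}\quad\text{if }h(u)>b.$$

All other coefficients are zero. By (a), this inequality cuts off every $(w,u)\in\mathcal E$ with $b<h(w)\le b+q$.

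To check validity, consider a stable set. By Lemma 15, it contains at most one node $w\in K$ with $c_w>0$. If it contains none, its value is at most $n\cdot n^{q-1}$. If it contains such a node $w$, then by (b) its other nodes $u$ with $c_u>0$ satisfy $b<h(u)<h(w)$. There are no such nodes if $h(w)=b+1$. Otherwise, they contribute at most

$$(n-1)\,n^{h(w)-b-2}\le n^{h(w)-b-1}-1 .$$

In both cases, the total is at most $n^q$.

Each type thus needs $\lceil\tau(G)/q\rceil$ inequalities of coefficient size at most $n^q$. Summing over the types proves the theorem. □

**The construction.** To prove Theorem 5, we add edges to $G_N$, where $n=2N$. They destroy all large induced copies of $G_t$, but keep the edges $\{w_i,u_i\}$ hard to cut off together. Put

$$\gamma=\lceil4/\varepsilon\rceil,\qquad L=2\lceil\log N\rceil,\qquad M=L^{\gamma+1},\qquad r=\Big\lceil\frac{2\log N}{\gamma\log L}\Big\rceil .$$

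Given strings $f_1,\dots,f_N\in(\mathbb Z/M\mathbb Z)^L$, we say that $i$ *avoids* $j$ if $f_i(\ell)\ne f_j(\ell)+1$ for all $\ell\in[L]$.

**Lemma 16.** *For large $N$, the strings can be chosen such that*

(A) *any two of them agree in fewer than $r$ positions, and*

(B) *there are no disjoint sets $A,B\subseteq[N]$ of size $M+1$ such that every $i\in A$ avoids every $j\in B$.*

*Proof.* Choose the strings uniformly and independently. Since $(M/L)^r\ge N^2$, Property (A) fails with probability at most $\binom N2(L/M)^r<1/2$.

If (B) fails, there are sets $Z_1,\dots,Z_L\subseteq\mathbb Z/M\mathbb Z$ such that $f_i(\ell)\in Z_\ell$ and $f_j(\ell)+1\notin Z_\ell$ for all $i\in A$, $j\in B$ and $\ell\in[L]$. For fixed $A$, $B$ and $Z_1,\dots,Z_L$, this has probability at most $4^{-L(M+1)}$, because $\zeta(1-\zeta)\le1/4$ for all $\zeta$. As $N^2\le2^L$, Property (B) fails with probability at most

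$$N^{2(M+1)}\,2^{ML}\,4^{-L(M+1)}\le2^{-L}.\qquad\square$$

Fix such strings. Write $i\to j$ if $i<j$ and $i$ avoids $j$. Let $G$ consist of a clique $w_1,\dots,w_N$ and a stable set $u_1,\dots,u_N$, where $w_i$ and $u_j$ are non-adjacent if and only if $i\to j$.

**Lemma 17.** *A set $J\subseteq[N]$ that contains no arc $i\to j$ has at most $(L+1)^r$ elements.*

*Proof.* We show by induction on $\nu\in\{0,\dots,r\}$ that $|J|\le(L+1)^\nu$ if the strings of $J$ all agree on some $r-\nu$ positions. For $\nu=0$, this is (A).

Let $\nu\ge1$ and $j=\max J$. Every other $i\in J$ satisfies $f_i(\ell)=f_j(\ell)+1$ for some $\ell$, and $\ell$ is not one of the common positions. So $J\setminus\{j\}$ is a union of at most $L$ sets, each agreeing on one more position. Hence $|J|\le1+L(L+1)^{\nu-1}\le(L+1)^\nu$. □

*Proof of Theorem 5.* We first give a small formulation. The graph $G_N$ is a spanning subgraph of $G$. The single inequality that describes $\mathcal S(G_N)$ is therefore valid for $\mathcal S(G)$, and it cuts off every set containing an edge of $G_N$. Every set containing another edge of $G$ is cut off by one of the valid inequalities

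$$N\sum_{i:\,f_i(\ell)=z+1}x_{w_i}+\sum_{j:\,f_j(\ell)=z}x_{u_j}\le N,\qquad\ell\in[L],\ z\in\mathbb Z/M\mathbb Z .$$

This is a formulation of size $LM+1$.

Next, suppose $G$ contains an induced copy of $G_{2M+4}$. At most one node of its clique is among the $u_j$, and at most one node of its stable set is among the $w_i$. Deleting two of its pairs leaves a copy of $G_{2M+2}$ without such nodes. In this copy, the first $M+1$ clique nodes are non-adjacent to the last $M+1$ stable nodes. Their index sets are disjoint, since $i\to j$ implies $i<j$. This contradicts (B), so $\tau(G)\le2M+3$.

Finally, let $\langle c,x\rangle\le\delta$ be a row of a formulation with coefficient size $W$. Let $J$ be the set of all $i$ such that this row cuts off $\{w_i,u_i\}$. For $i\in J$, the sets $\{w_i\}$ and $\{w_i\}\cup\{u_j:j\in J,\ i\to j\}$ are stable. Therefore

$$c_{u_i}\ge1\qquad\text{and}\qquad c_{u_i}>\sum_{j\in J:\ i\to j}c_{u_j}.$$

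Split $J$ into at most $1+\log W$ classes according to $\lfloor\log c_{u_i}\rfloor$. Within a class, every element has at most one outgoing arc. Coloring the elements in decreasing order of their indices thus splits each class into two sets without arcs. By Lemma 17,

$$|J|\le2(1+\log W)(L+1)^r.$$

All $N$ edges $\{w_i,u_i\}$ must be cut off. Since $(L+1)^r=N^{2/\gamma+o(1)}$ and $2/\gamma\le\varepsilon/2$, we obtain

$$m(1+\log W)\ge\frac N{2(L+1)^r}\ge n^{1-\varepsilon}$$

for large $n$. □

Two questions remain open. For knapsack sets, Theorem 2 shows that a characterization of formulations of *polynomial* size with *polynomial* coefficients needs more than ladders, and we do not know one. For stable sets, the loss in Theorem 4 is $n^{o(1)}$ as long as $k=o(\log n/\log\log n)$, whereas Theorem 5 rules out such a bound for some polylogarithmic $k$. We do not know where in between the transition occurs.

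## References

[1] I. Abío, R. Nieuwenhuis, A. Oliveras, E. Rodríguez-Carbonell, and V. Mayer-Eichberger, *A new look at BDDs for pseudo-Boolean constraints*, Journal of Artificial Intelligence Research, 45 (2012), pp. 443–480.

[2] M. Behle, *On threshold BDDs and the optimal variable ordering problem*, Journal of Combinatorial Optimization, 16 (2008), pp. 107–118.

[3] V. Chvátal and P. L. Hammer, *Aggregation of inequalities in integer programming*, Annals of Discrete Mathematics, 1 (1977), pp. 145–162.

[4] A. Ehrenfeucht and D. Haussler, *Learning decision trees from random examples*, Information and Computation, 82 (1989), pp. 231–246.

[5] A. Frank and É. Tardos, *An application of simultaneous Diophantine approximation in combinatorial optimization*, Combinatorica, 7 (1987), pp. 49–65.

[6] F. Glover, *Unit coefficient inequalities for zero-one programming*, tech. rep., University of Colorado, 1973.

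[7] K. A. Hansen and V. V. Podolskii, *Exact threshold circuits*, in Proceedings of the 25th IEEE Conference on Computational Complexity, 2010, pp. 270–279.

[8] J. Håstad, *On the size of weights for threshold gates*, SIAM Journal on Discrete Mathematics, 7 (1994), pp. 484–492.

[9] C. Hojny, *Polynomial size IP formulations of knapsack may require exponentially large coefficients*, Operations Research Letters, 48 (2020), pp. 612–618. Statement numbers refer to the preprint of November 14, 2019.

[10] C. Hojny, *Strong IP formulations need large coefficients*, Discrete Optimization, 39 (2021), 100624.

[11] V. Kaibel and S. Weltge, *Lower bounds on the sizes of integer programs without additional variables*, Mathematical Programming, 154 (2015), pp. 407–425.

[12] E. Kushilevitz and N. Nisan, *Communication Complexity*, Cambridge University Press, 1997.

[13] N. Littlestone, *Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm*, Machine Learning, 2 (1988), pp. 285–318.

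[14] S. Muroga, I. Toda, and S. Takasu, *Theory of majority decision elements*, Journal of the Franklin Institute, 271 (1961), pp. 376–418.

[15] N. Sauer, *On the density of families of sets*, Journal of Combinatorial Theory, Series A, 13 (1972), pp. 145–147.

[16] T. Tao and V. Vu, *Inverse Littlewood–Offord theorems and the condition number of random discrete matrices*, Annals of Mathematics, 169 (2009), pp. 595–632.

[17] I. Tomon, *Ramsey properties of semilinear graphs*, arXiv:2102.12464, 2021.
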